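# One-bit feedback is sufficient for every bandit policy in regular parametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-armed bandit problem in which each arm remembers its rewards but reports only one bit per pull. Vial, Shakkottai and Srikant showed that upper confidence bound policies lose nothing asymptotically under this restriction. We show that, for any regular parametric reward family, *every* policy can be run with one-bit feedback at the cost of a constant expected number of extra pulls per arm. The constant and the code depend only on the family, and no shared randomness is used. The bits allow the decision maker to generate synthetic rewards that are exactly i.i.d. from the unknown distribution, while staying a bounded expected number of samples behind the arm. We also show that the constant must grow linearly with the dimension in the worst case, and that no such guarantee holds for arbitrary bounded rewards.

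## 1 Introduction

In many applications of the multi-armed bandit (MAB) problem, rewards are observed by remote sensors and reach the decision maker over a narrow link. Vial, Shakkottai and Srikant [1] model this with a leader, who chooses arms, and $K$ followers, one per arm. When an arm is pulled, its follower sees the reward and sends one bit, which may depend on all of that arm's rewards so far. For $[0,1]$-valued rewards and a class of upper confidence bound (UCB) policies, they prove that the ratio of one-bit regret to full-feedback regret has limit superior at most one.

Their argument relies on two features of UCB: it reads only empirical means, and it responds to them monotonically. Many policies lack these features. Thompson sampling may use the whole likelihood function, a policy for structured bandits may favor an arm because it is informative, and Bayes-optimal and minimax-optimal policies usually have no explicit description. This leaves open whether one-bit feedback is sufficient for the bandit problem itself, or only for algorithms that tolerate quantization error.

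### 1.1 Our contributions

We answer this question for regular parametric families. These include compact subfamilies of the Gaussian, Beta, Gamma and Poisson families, and non-exponential families such as Student's $t$. For each family we construct one message policy $\pi^m$. For every full-feedback policy $\tilde\pi$ we then construct an arm policy $\pi^a(\tilde\pi)$ such that (Theorem 1)

$$R_n(\pi^a(\tilde\pi),\pi^m)\le \tilde R_n(\tilde\pi)+C\sum_{k=1}^K\Delta_k \tag{1}$$

for every instance and every horizon $n$. Here $R_n$ and $\tilde R_n$ are the one-bit and full-feedback regrets, $\Delta_k$ is the gap of arm $k$, and $C$ depends only on the family. Consequently, one-bit feedback changes the optimal Bayes regret, the minimax regret and the sample complexity of best-arm identification by only $O(K)$.

Since $\tilde\pi$ is arbitrary, a total variation error $\delta$ in its input could cost order $\delta n$ in regret. We therefore give it inputs with *exactly* the right distribution. The main device is a *reservoir*, an auxiliary random function that absorbs the difference between the log-likelihoods of the real and synthetic rewards. The reservoir returns to its original law after each use, so it has to be paid for only once.

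We also show that dimension is a real obstruction. On alphabets of size $a$, the best constant in (1) is $\Theta(a)$. For arbitrary distributions on $[0,1]$, the additive loss can be $\Omega(\sqrt n)$ (Theorem 2). Exact regeneration fails even for analytic densities (Theorem 3).

Our results are information-theoretic. We do not optimize $C$ or claim computational efficiency. For UCB policies with nonparametric rewards, the theorem of [1] is not implied by ours.

### 1.2 Related work

Mitra, Hassani and Pappas [2] obtain near-optimal regret rates with one bit per round using a particular UCB algorithm. Hanna, Yang and Fragouli [3] give a quantizer for memoryless agents that works with many algorithms. It uses a few bits on average and preserves their regret bounds up to a constant factor. Later work treats Gaussian channels [4], one bit per batch [5], and best-arm identification with one-bit queries [6]. These papers bound the performance of specific algorithms or classes of algorithms, whereas (1) compares with the actual regret of an arbitrary policy.

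The closest statistical result is due to Hayashi and Tan [7]. They compress a block of $n$ samples from a $d$-parameter family into about $\frac d2\log n$ bits, with vanishing error in the regenerated law. We need zero error and bounded expected delay on an infinite stream. Exact remote sampling has been studied when the sender knows the target distribution [8]. Here neither party knows it.

Several ingredients are borrowed. Resampling given a sufficient statistic is classical. The reservoir is inspired by error feedback in sigma-delta modulation, Creutz's demon [9] and catalysis in quantum information [10]. Its Laplace noise plays the same role as in differential privacy [11]. We remove bias by randomized telescoping [12], and initialize with a multivariate version of the Bernoulli factories of [13, 14, 15]. Running a policy from per-arm buffers follows [16]. The lower bound uses the communication complexity of inner product [17].

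## 2 Preliminaries

### 2.1 Formal definition of the setting

Let $\{P_\theta\}_{\theta\in\Theta}$ be a known family of reward distributions with bounded means. Arm $k\in[K]$ has an unknown parameter $\theta_k\in\Theta$ and produces i.i.d. rewards from $P_{\theta_k}$, independently of the other arms. Its mean is $\mu_k$ and its gap is $\Delta_k=\max_j\mu_j-\mu_k$. Let $\Delta_{\max}$ be the supremum of the gaps possible in the family. At each time $t$:

- The leader chooses an arm $A_t$ based on the messages received so far.
- Follower $A_t$ observes its next reward and sends one bit based on its own rewards so far.

This is the model of [1], except that each agent may use private randomness. Our followers do not use the time $t$ or the pulls of other arms.

With $T_k(n)$ the number of pulls of $k$ up to time $n$, the regret is $R_n=\sum_k\Delta_k\,\mathbb E T_k(n)$. A *full-feedback policy* $\tilde\pi$ is any measurable rule for choosing arms from past arms and rewards. It may be randomized and may depend on the horizon. We write $\tilde T_k(n)$ and $\tilde R_n(\tilde\pi)$ for its pull counts and regret.

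### 2.2 Regular reward families

Let $\Theta$ be a compact subset of an open set $U\subset\mathbb R^d$ on which $P_\theta$ is defined, and fix one member $P_0$ of the family. We call the family *regular* if the following two assumptions hold.

**Assumption 1.** *For $\theta\in U$, $P_\theta(dx)=e^{\ell_x(\theta)}P_0(dx)$, where $\ell_x$ is $10d+3$ times continuously differentiable. The function $\ell_x$ and its partial derivatives up to that order are bounded in absolute value on $U$ by $G(x)$. For some $\kappa>0$, $\mathbb E_\theta e^{\kappa G(X)}<\infty$ for all $\theta\in U$.*

**Assumption 2.** *The map $\theta\mapsto P_\theta$ is injective on $\Theta$, and the Fisher information matrix is nonsingular on $\Theta$.*

**Proposition 1.** *A minimal exponential family is regular on any compact subset of the interior of its natural parameter space. The location-scale Student family with fixed degrees of freedom $\nu>1$ is regular on any compact parameter set.*

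We represent log-likelihoods by sequences. Given the functions $\varphi_i$ of the next proposition and a sequence $h$ with $\|h\|:=\sum_i|h_i|\,i^{-2}<\infty$, write

$$h(\theta)=\sum_{i\ge1}h_i\varphi_i(\theta),\qquad h^*=\sup_{\theta\in\mathbb R^d}h(\theta).$$

The ordinary $\ell^1$ norm is denoted $\|\cdot\|_1$.

**Proposition 2.** *Let Assumption 1 hold. After enlarging $G$ so that $G\ge1$, there are $\epsilon\in(0,1]$, smooth functions $\varphi_i$ on $\mathbb R^d$, and a measurable map $u(x)=(u_i(x))_{i\ge1}$ such that:*

*(a) $|\varphi_i|\le i^{-2}$, and the partial derivatives of $\varphi_i$ up to order three are uniformly $O(i^{-2})$;*

*(b) $|u_i(x)|\le G(x)\,i^{-8}$, and $u(x)(\theta)=\ell_x(\theta)$ for $\theta\in\Theta$;*

*(c) $\int \exp\big(u(x)^*+3\epsilon G(x)\big)\,P_0(dx)<\infty$.*

Both propositions are proved in Appendix E.

We will group rewards into blocks of a constant length $m$, chosen in Lemma 2. For a block $\mathbf x=(x_1,\dots,x_m)$, set $u(\mathbf x)=\sum_j u(x_j)$ and $G(\mathbf x)=\sum_jG(x_j)$. Then $\|u(\mathbf x)\|_1\le2G(\mathbf x)$, and $P_\theta^m(d\mathbf x)=e^{u(\mathbf x)(\theta)}P_0^m(d\mathbf x)$ for $\theta\in\Theta$. All densities on blocks are taken with respect to $P_0^m$.

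## 3 Algorithm

We first describe the scheme informally, for a single arm with parameter $\theta$.

Suppose $H$ is an auxiliary random function whose own log-likelihood is $H(\cdot)$, up to normalizing terms. Given a fresh block $\mathbf X$, the sum $Z=H+u(\mathbf X)$ is then sufficient for $\theta$. So, without knowing $\theta$, we can draw a new block $\mathbf Y$ from the conditional law of $\mathbf X$ given $Z$. The pair $(Z-u(\mathbf Y),\mathbf Y)$ has the same law as $(H,\mathbf X)$. We have produced a synthetic block and recovered an independent copy of $H$ for the next round.

The benefit is that $H$ blurs the data. The law of $\mathbf Y$ depends smoothly on $u(\mathbf X)$, so a short randomized description of $u(\mathbf X)$ suffices to sample it exactly.

### 3.1 The reservoir

Let $\Lambda$ be the law of a sequence of independent variables with density $\frac\epsilon2e^{-\epsilon|t|}$. Under $\Lambda$, $\|h\|$ has a finite second moment. For $\theta\in\Theta$, define the *reservoir law*

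$$Q_\theta(dh)=c_\theta^{-1}e^{h(\theta)-h^*}\Lambda(dh).$$

The normalizer satisfies $c_\theta\ge\int e^{-2\|h\|}\,d\Lambda>0$. For $\|z\|<\infty$, define

$$w_z(\mathbf x)=\exp\Big(z^*-(z-u(\mathbf x))^*-\epsilon\sum_i\big(|z_i-u_i(\mathbf x)|-|z_i|\big)\Big),\qquad r_z=\frac{w_z}{\int w_z\,dP_0^m}.$$

The density $r_z$ does not involve $\theta$.

**Proposition 3.**

*(a) If $H\sim Q_\theta$ and $\mathbf X\sim P_\theta^m$ are independent and $Z=H+u(\mathbf X)$, then $\mathbf X$ has conditional density $r_Z$ given $Z$.*

*(b) $|\log r_z(\mathbf x)-\log r_{z'}(\mathbf x)|\le8\|z-z'\|_1$ for all $z,z',\mathbf x$.*

*(c) $\int e^{\epsilon G(\mathbf x)/m}\,r_z(\mathbf x)\,P_0^m(d\mathbf x)\le C_0$, where $C_0$ is independent of $z$ and $m$.*

*Proof.* See Appendix F. ∎

### 3.2 Message policy

The follower first spends some pulls creating a reservoir at the leader.

**Proposition 4.** *For a regular family, there is a one-way protocol that sends one bit per pull and ends after $N_0$ pulls, where $\sup_{\theta\in\Theta}\mathbb E_\theta N_0<\infty$. Both agents know when it ends. The leader then holds $H_0\sim Q_\theta$, and the subsequent rewards are i.i.d. $P_\theta$ and independent of $H_0$.*

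*Proof.* See Appendix G. ∎

The subsequent rewards form blocks $\mathbf X_1,\mathbf X_2,\dots$. The scheme of [1] sends packets describing the running mean. Ours describes the running log-likelihood

$$V_b=\sum_{a\le b}u(\mathbf X_a).$$

Put $\eta=1/80$ and $q_b=\lceil G(\mathbf X_b)/m\rceil$.

**Proposition 5.** *There is a deterministic, self-delimiting code that uses $\beta_mq_b$ bits for block $b$, where $\beta_m=O(\sqrt m\log m)$. The bits for the first $b$ blocks depend only on those blocks, and determine a sequence $\hat V_b$ with $|V_{b,i}-\hat V_{b,i}|\le\eta i^{-4}$ for all $i$.*

*Proof.* See Appendix H. ∎

We refine this estimate as follows. For $j\ge0$ and $i\le2^j$, divide the interval $\hat V_{b,i}\pm\eta i^{-4}$ into $8^j$ equal cells, and let $V^{(j)}_{b,i}$ be the midpoint of the leftmost cell containing $V_{b,i}$. For $i>2^j$, let $V^{(j)}_{b,i}=\hat V_{b,i}$. Given $\hat V_b$, a string of $3j2^j$ bits determines all of $V_b^{(0)},\dots,V_b^{(j)}$. Moreover,

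$$\|V_b-V_b^{(j)}\|_1\le\eta8^{-j}\sum_{i\ge1}i^{-4}+\eta\sum_{i>2^j}i^{-4}\le\frac{8^{-j}}{40}. \tag{2}$$

> **Algorithm 1: Message policy $\pi^m$ (at each follower)**
>
> 1. Run the protocol of Proposition 4.
> 2. After the last pull of block $b$, draw an independent level $J_b\ge1$ with $\mathbb P(J_b=j)=p_j:=7\cdot8^{-j}$.
> 3. Form a packet from the bits of Proposition 5, the level $J_b$ in unary, and the $3J_b2^{J_b}$ refinement bits. Append it to a first-in, first-out queue.
> 4. At every pull after initialization, send the first bit in the queue, or $0$ if the queue is empty.

The leader can parse this stream, because packets are self-delimiting and join the queue at known pulls.

### 3.3 Arm policy

On receiving packet $b$, the leader generates a synthetic block $\mathbf Y_b$. Define

$$Z_b=H_0+V_b-\sum_{a<b}u(\mathbf Y_a),\qquad Z_b^{(j)}=H_0+V^{(j)}_b-\sum_{a<b}u(\mathbf Y_a).$$

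Neither agent needs to know $Z_b$. The leader knows $Z_b^{(j)}$ for $j\le J_b$, and draws $\mathbf Y_b$ from $\hat r_{b,J_b}$, where

$$\hat r_{b,j}=r_{Z_b^{(0)}}+\frac{r_{Z_b^{(j)}}-r_{Z_b^{(j-1)}}}{p_j}.$$

**Proposition 6.** *Each $\hat r_{b,j}$ is a probability density, $\hat r_{b,j}\le2r_{Z_b}$, and $\sum_{j\ge1}p_j\hat r_{b,j}=r_{Z_b}$.*

*Proof.* By (2) and Proposition 3(b), $|\log(r_{Z_b^{(j)}}/r_{Z_b})|\le8^{-j}/5$, so $|r_{Z_b^{(j)}}/r_{Z_b}-1|\le8^{-j}/4$. Hence

$$|\hat r_{b,j}/r_{Z_b}-1|\le\tfrac14+\tfrac14\cdot\tfrac97<1.$$

This gives nonnegativity and the upper bound, and $\hat r_{b,j}$ clearly integrates to one. The sum over $j$ telescopes to $\lim_jr_{Z_b^{(j)}}=r_{Z_b}$. ∎

> **Algorithm 2: Arm policy $\pi^a(\tilde\pi)$ (at the leader)**
>
> Keep a first-in, first-out buffer for each arm, and run $\tilde\pi$ internally. Whenever $\tilde\pi$ requests arm $k$:
>
> 1. While buffer $k$ is empty, pull arm $k$. When a packet is completed, generate its synthetic block and place the $m$ entries in the buffer.
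> 2. Remove the first entry of buffer $k$ and give it to $\tilde\pi$ as the reward.

The leader uses independent randomness for $\tilde\pi$ and for each arm's decoder.

## 4 Results

### 4.1 Finite-horizon bound for general policies

We begin with two lemmas about a single arm. Its encoder and decoder are indexed by its own pull count, so we may regard the whole infinite sequences $X=(\mathbf X_b)$ and $Y=(\mathbf Y_b)$ as defined in advance.

**Lemma 1.** *For every $\theta\in\Theta$, the synthetic rewards are i.i.d. with law $P_\theta$.*

*Proof sketch.* Proposition 6 shows that, after averaging over $J_b$, the block $\mathbf Y_b$ is drawn from $r_{Z_b}$. Proposition 3(a) then shows inductively that $Z_b-u(\mathbf Y_b)$ has law $Q_\theta$ and is independent of all output so far. See Appendix A for the full proof. ∎

Let $N(s)$ be the number of pulls after which the leader has generated at least $s$ synthetic rewards. By construction, $N(0)=0$ and $N(s)\ge s$.

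**Lemma 2.** *There are a block length $m$ and a constant $C$, depending only on the family, such that for every $\theta\in\Theta$,*

$$\mathbb E\Big[\sup_{s\ge0}\ \mathbb E\big[N(s)-s\mid Y\big]\Big]\le C.$$

*Proof sketch.* A typical packet has $o(m)$ bits, and $m$ bits are sent per block, so the queue is stable. The difficulty is the conditioning on $Y$. Viewed backward in time, each real block has a conditional density of the form $r_z$, even given $Y$. Proposition 3(c) then bounds packet lengths uniformly. See Appendix B for the full proof. ∎

**Remark 1.** A bound on $\mathbb E[N(s)-s]$ for each fixed $s$ would not suffice. A policy may abandon an arm just after an unusual synthetic reward, and the queue might be long at exactly those times. Conditioning on $Y$ covers every such selection rule.

**Theorem 1 (Main result).** *For every regular family there is a constant $C$ with the following property. For all $K$ and $n$, all $(\theta_1,\dots,\theta_K)\in\Theta^K$ and every full-feedback policy $\tilde\pi$, Algorithms 1 and 2 satisfy*

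$$\mathbb E T_k(n)\le\mathbb E\tilde T_k(n)+C\qquad\text{for all }k\in[K].$$

*In particular, (1) holds.*

*Proof.* Let $S_k$ be the number of requests for arm $k$ in the first $n$ steps of $\tilde\pi$, when it is run on the infinite synthetic sequences. By Lemma 1 and independence across arms, $S_k$ has the law of $\tilde T_k(n)$.

Suppose the leader pulls $k$ at time $t\le n$. At most $t-1$ synthetic rewards have been generated, so $\tilde\pi$ is waiting at one of its first $n$ steps. The missing reward of arm $k$ therefore has index at most $S_k$, which gives $T_k(t-1)<N_k(S_k)$. It follows that $T_k(n)\le N_k(S_k)$.

Given the synthetic sequence of arm $k$, the variable $S_k$ depends only on the other arms and the randomness of $\tilde\pi$. It is thus conditionally independent of $N_k(\cdot)$, and Lemma 2 gives $\mathbb E[N_k(S_k)-S_k]\le C$. ∎

Pull counts sum to $n$, so we also have $\mathbb E T_k(n)\ge\mathbb E\tilde T_k(n)-(K-1)C$. Hence $R_n/\tilde R_n\to1$ whenever $\tilde R_n\to\infty$.

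**Corollary 1.** *Fix a regular family and a horizon $n$.*

*(a) For any set of instances in $\Theta^K$, the minimax regrets with one-bit and full feedback differ by at most $CK\Delta_{\max}$.*

*(b) For any prior on $\Theta^K$, the optimal Bayes regrets differ by at most $CK\Delta_{\max}$, even if all agents in the one-bit problem must be deterministic.*

*Proof.* A full-feedback learner can simulate the followers, which gives one direction. Theorem 1 gives the other. In (b), some fixed value of the agents' randomness does at least as well as the average. ∎

For example, unit-variance Gaussian bandits with means in $[0,1]$ have minimax regret of order $\sqrt{Kn}$ when $n\ge K\ge2$. The ratio of the two minimax regrets therefore tends to one as $n/K\to\infty$. The corollary also covers structured bandits and priors under which the arms are dependent.

**Corollary 2.** *In a regular family, consider a full-feedback procedure that samples adaptively, stops at an almost surely finite time $\tau$, and makes a decision. It can be run with one-bit feedback so that the decision has exactly the same law and the expected number of pulls is at most $\mathbb E\tau+CK$.*

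*Proof.* Repeat the proof of Theorem 1, with $S_k$ the number of requests for arm $k$ before stopping. ∎

### 4.2 Dependence on the dimension

The constant $C$ cannot be chosen independently of the family.

**Theorem 2.**

*(a) For the class of all distributions on a fixed set of $a$ points, the conclusion of Theorem 1 can be achieved with $C=8a$.*

*(b) For every $n\ge100$, there is a finite set of two-armed instances with gaps of order $n^{-1/2}$, whose reward laws have a common support of $O(n)$ points in $[0,1]$, such that:*

- *one full-feedback policy pulls the worse arm at most $n/10$ times in expectation on every instance;*
- *every one-bit protocol pulls the worse arm at least $n/3$ times in expectation on some instance.*

*The implied constants are absolute. The lower bound holds even with shared randomness and unlimited communication from the leader to the followers.*

*Proof.* See Appendix C. ∎

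The laws in (b) lie in a compact subset of an open simplex, which is a regular family of dimension $O(n)$. So $C$ must grow at least linearly with the dimension in the worst case, and (a) matches this on finite alphabets. For the class of all distributions on $[0,1]$, part (b) gives an additive loss of $\Omega(\sqrt n)$, which is the order of the minimax regret itself.

Smoothness of the densities cannot replace finite dimension in our method.

**Theorem 3.** *Let $g_1,g_2,\dots$ be uniformly bounded, orthonormal and of mean zero under $P_0$. Suppose a class contains $(1+tg_i)P_0$ for every $i$ and all $|t|\le t_i$, where $t_i>0$. If a one-bit protocol outputs one exact sample under every law in the class, then its expected number of pulls under $P_0$ is infinite.*

*Proof.* See Appendix D. ∎

With $P_0$ uniform and $g_i(x)=\sqrt2\cos(2\pi ix)$, this applies to the analytic densities on $[0,1]$.

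## Appendix A. Proof of Lemma 1

The function $\hat r_{a,j}$ is determined by $H_0$, $\mathbf X_{\le a}$ and $\mathbf Y_{<a}$. Given these, it does not depend on the earlier levels. Conditionally on $(H_0,X)$, the joint density of $(J_a,\mathbf Y_a)_{a\le b}$ is therefore

$$\prod_{a\le b}p_{j_a}\hat r_{a,j_a}(\mathbf y_a).$$

By Proposition 6, summing over the levels gives $\prod_{a\le b}r_{Z_a}(\mathbf y_a)$. Since $b$ is arbitrary, we obtain two facts.

**(A1)** Given $(H_0,X,\mathbf Y_{<b})$, the block $\mathbf Y_b$ has density $r_{Z_b}$.

**(A2)** Given $(H_0,X,Y)$, the levels are independent, and $J_b=j$ has probability $p_j\hat r_{b,j}(\mathbf Y_b)/r_{Z_b}(\mathbf Y_b)\le2p_j$.

Set $H_b=Z_b-u(\mathbf Y_b)$, so that $Z_b=H_{b-1}+u(\mathbf X_b)$. We prove the following by induction on $b$.

**(A3)** The variables $\mathbf Y_1,\dots,\mathbf Y_b,H_b,\mathbf X_{b+1},\mathbf X_{b+2},\dots$ are independent. Each block has law $P_\theta^m$, and $H_b\sim Q_\theta$.

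The case $b=0$ is Proposition 4. Assume the claim for $b-1$. By Proposition 3(a) and (A1), $(Z_b,\mathbf Y_b)$ has the law of $(Z_b,\mathbf X_b)$. Applying the map $(z,\mathbf x)\mapsto(z-u(\mathbf x),\mathbf x)$ shows that $(H_b,\mathbf Y_b)$ has the law of $(H_{b-1},\mathbf X_b)$, namely $Q_\theta\otimes P_\theta^m$.

By (A1), this pair is obtained from $(H_{b-1},\mathbf X_b)$ through a fixed Markov kernel. It is therefore independent of $(\mathbf Y_{<b},\mathbf X_{>b})$. This proves (A3) and the lemma. ∎

## Appendix B. Proof of Lemma 2

Packet $b$ has length $B_b=\beta_mq_b+g(J_b)$, where $g(j)=j+3j2^j$. Let $W_b$ be the queue length just after this packet is appended. Then $W_0=0$ and $W_b=(W_{b-1}-m)^++B_b$. Unrolling the recursion,

$$W_b=m+\max_{1\le v\le b}\sum_{a=b-v+1}^b(B_a-m)\le m+W_b'+W_b'',$$

where

$$W_b'=\max_{1\le v\le b}\sum_{a=b-v+1}^b\Big(\beta_mq_a-\frac m2\Big),\qquad W_b''=\max_{1\le v\le b}\sum_{a=b-v+1}^b\Big(g(J_a)-\frac m2\Big).$$

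Packet $b$ is completed at pull $N_0+bm+W_b$. For $s\ge1$ and $b=\lceil s/m\rceil$, this gives

$$N(s)-s\le N_0+2m+W_b'+W_b''. \tag{3}$$

**Bound on $W_b'$.** By (A3), $(\mathbf Y_{<a},\mathbf X_{>a})$ is independent of $(H_{a-1},\mathbf X_a)$. Given all four of these, (A1) shows that the law of $(\mathbf Y_a,\mathbf Y_{a+1},\dots)$ depends only on $Z_a$ and $\mathbf X_{>a}$. Hence $\mathbf X_a$ is conditionally independent of $(Y,\mathbf X_{>a})$ given $Z_a$.

The conditional density of $\mathbf X_a$ given $(Z_a,Y,\mathbf X_{>a})$ is thus $r_{Z_a}$. Proposition 3(c) yields

$$\mathbb E[e^{\epsilon q_a}\mid Y,\mathbf X_{>a}]\le e^\epsilon C_0.$$

Integrating out the blocks one at a time, earliest first, we get

$$\mathbb E\Big[\exp\Big(\epsilon\sum_{a=b-v+1}^bq_a\Big)\,\Big|\,Y\Big]\le(e^\epsilon C_0)^v.$$

Since $\beta_m=o(m)$, all large $m$ satisfy $\epsilon m/(2\beta_m)\ge1+\epsilon+\log C_0$. For such $m$, apply $x\le(\beta_m/\epsilon)e^{\epsilon x/\beta_m}$ to each sum in $W_b'$ and add over $v$. This gives

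$$\mathbb E[W_b'\mid Y]\le\frac{\beta_m}\epsilon\sum_{v\ge1}e^{-v}\le\frac{\beta_m}\epsilon.$$

**Bound on $W_b''$.** Let $J'$ have law $(p_j)$. By (A2), the levels are independent given $(H_0,X,Y)$, and for $j\ge2$,

$$\mathbb P(J_a\ge j\mid H_0,X,Y)\le2\cdot8^{1-j}\le\mathbb P(1+J'\ge j).$$

So $W_b''$ is conditionally stochastically dominated by the all-time maximum of a random walk with steps distributed as $g(1+J')-m/2$. These steps have finite variance, because $\sum_j8^{-j}j^24^j<\infty$. They have negative mean for large $m$. By Proposition 7(a), $\mathbb E[W_b''\mid Y]\le C_1$ for a constant $C_1$ depending only on $m$.

Fix $m$ large enough for both bounds. By (3), the lemma holds with

$$C=\sup_\theta\mathbb E_\theta N_0+2m+\beta_m/\epsilon+C_1.\qquad∎$$

## Appendix C. Proof of Theorem 2

**(a)** Use blocks of length $m=4a$. A block has at most $\binom{5a}a\le(5e)^a<2^m$ possible histograms, so its histogram can be sent during the next block. The leader outputs a uniformly random ordering of the corresponding multiset. The output is exactly i.i.d. from the arm's law, and $s\le N(s)\le s+2m$. The proof of Theorem 1 now applies.

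**(b) Construction.** Let $\lambda=\lfloor n/20\rfloor$, $L=2n+10$ and $Q=2^{108}$. Then $\lambda\ge n/25$ and $L\le53\lambda$. At most $2^\lambda Q^{\lambda/2}$ words of $[Q]^\lambda$ agree with a given word in more than $\lambda/2$ positions. Greedy selection therefore gives at least $Q^{\lambda/2}2^{-\lambda}\ge2^L$ words, any two of which agree in at most $\lambda/2$ positions. Label $2^L$ of them as $c(v)$, $v\in\{0,1\}^L$.

An instance is indexed by $v_1,v_2\in\{0,1\}^L$. Put

$$\sigma=(-1)^{\langle v_1,v_2\rangle},\qquad \delta=\frac1{16\sqrt n}.$$

A pull of arm $k$ generates a uniform position $i\in[\lambda]$ and an independent bit $\xi$. The bit has mean $1/2$ for arm 1 and $1/2+\sigma\delta$ for arm 2. The reward is

$$(1-\delta/4)\,\xi+(\delta/4)\,\iota\big(i,c(v_k)_i\big),$$

where $\iota:[\lambda]\times[Q]\to[0,1]$ is a fixed injection. The reward determines $\xi$, $i$ and $c(v_k)_i$, and lies in a fixed set of $2\lambda Q=O(n)$ points.

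To obtain full support, replace each reward independently, with probability $n^{-2}$, by a uniform point of this set. Arm 2 is better exactly when $\sigma=1$, and the gap lies in $[\delta/2,2\delta]$.

**Full feedback.** Pull each arm until more than $\lambda/2$ distinct positions have appeared. Decode $v_1$ and $v_2$, and commit to the arm indicated by $\sigma$, or to any arm if decoding fails.

Without replacements, decoding is correct and uses at most $\lambda+2$ expected pulls per arm. A replacement occurs during the game with probability at most $1/n$. So the worse arm is pulled at most $\lambda+3\le n/10$ times in expectation.

**One-bit feedback.** Draw $v_1,v_2$ independently and uniformly. The fraction of pulls spent on the worse arm is

$$F=\tfrac12+\sigma\big(\tfrac12-T_2(n)/n\big).$$

We first evaluate this expression in a reference model in which all bits $\xi$ are fair and there are no replacements. Condition on all positions, all bits $\xi$ and all randomness of the agents. In the reference model these are independent of $(v_1,v_2)$.

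Anything the leader sends is now a function of earlier follower messages, and each message of follower $k$ is a function of $v_k$ and earlier messages. The transcripts therefore partition the pairs $(v_1,v_2)$ into at most $2^n$ rectangles, on each of which $T_2(n)$ is constant. By Proposition 7(c), $|\mathbb E[\sigma\mathbf 1_{\mathcal R}]|\le2^{-L/2}$ for every rectangle $\mathcal R$. Hence, in the reference model,

$$\mathbb EF\ge\tfrac12-\tfrac12\,2^{n-L/2}=\tfrac12-\tfrac1{64}.$$

The relative entropy of a $\mathrm{Bernoulli}(1/2\pm\delta)$ bit from a fair bit is at most $4\delta^2$. By Pinsker's inequality, the laws of the first $n$ rewards of both arms in the two models differ in total variation by at most $\sqrt{2n}\,\delta+2/n<0.11$. Since $F\in[0,1]$, we have $\mathbb EF>1/3$ in the true model. The same bound must hold for some instance. ∎

## Appendix D. Proof of Theorem 3

Let $N$ be the number of pulls, let $Y$ be the output, and let $|g_i|\le B$. Suppose $\mathbb E_0N<\infty$. Fix $i$ and an integer $L$, and let $\mathbb P_t$ be the law of the stopped experiment under $(1+tg_i)P_0$. Exactness gives

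$$t=(\mathbb E_t-\mathbb E_0)\big[g_i(Y)\mathbf 1_{N\le L}\big]+(\mathbb E_t-\mathbb E_0)\big[g_i(Y)\mathbf 1_{N>L}\big].$$

Put $S_i=\sum_{s\le L}g_i(X_s)$. Expanding the likelihood of the first $L$ rewards shows that the first term is $t\,\mathbb E_0[g_i(Y)\mathbf 1_{N\le L}S_i]+O(t^2)$.

By Wald's identity,

$$\int\big(\sqrt{d\mathbb P_t}-\sqrt{d\mathbb P_0}\big)^2\le \mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_t)=\mathbb E_0N\cdot\big(t^2/2+o(t^2)\big).$$

By Cauchy–Schwarz, the second term is at most

$$B\sqrt{\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_t)}\,\sqrt{2\mathbb P_t(N>L)+2\mathbb P_0(N>L)}.$$

Dividing by $t$ and letting $t\downarrow0$ gives

$$1\le\mathbb E_0\big[g_i(Y)\mathbf 1_{N\le L}S_i\big]+B\sqrt{2\,\mathbb E_0N\;\mathbb P_0(N>L)}. \tag{4}$$

Fix the agents' randomness. The first $L$ messages partition the space of $(X_1,\dots,X_L)$ into at most $2^L$ sets, on each of which $g_i(Y)\mathbf 1_{N\le L}$ is constant. The functions $S_i/\sqrt L$ are orthonormal, so their integrals over each of these sets tend to zero as $i\to\infty$, by Bessel's inequality.

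By dominated convergence over the agents' randomness, the first term of (4) tends to zero as $i\to\infty$. Letting $L\to\infty$ afterwards gives $1\le0$, a contradiction. ∎

## Appendix E. Proofs of Propositions 1 and 2

**Proposition 1.** Take $U$ bounded, with closure in the interior of the parameter space.

For an exponential family with statistic $T$, a constant multiple of $1+|T(x)|$ serves as $G$. The exponential moment condition holds because $U$ is a positive distance from the boundary of the natural parameter space. Minimality gives Assumption 2.

For the Student family, the log-density is $\nu\log\sigma-\frac{\nu+1}2\log(\nu\sigma^2+(x-\mu)^2)$ plus a constant. Its parameter derivatives of each positive order, and its differences between parameter values, are bounded uniformly in $x$. So $G$ can be constant. The family is identifiable. Its two scores are nonzero and are respectively odd and even about $\mu$, so they are linearly independent. ∎

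**Proposition 2.** Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\Theta$ and has compact support in $U$. Extend $\chi\ell_x$ periodically from a cube containing this support in its interior.

Let $e_1,e_2,\dots$ be the real trigonometric basis of the cube, with sup norm one, ordered by frequency. For $i\ge2$, the frequency of $e_i$ has norm of order $i^{1/d}$. Hence $\varphi_i=i^{-2-3/d}e_i$ satisfies (a).

Integrating by parts $10d+3$ times shows that the coefficient of $e_i$ in $\chi\ell_x$ is $O(G(x)\,i^{-10-3/d})$. Thus $\chi\ell_x=\sum_iu_i(x)\varphi_i$ with $|u_i(x)|=O(G(x)\,i^{-8})$. Replacing $G$ by a large constant multiple of $1+G$ gives (b). Assumption 1 continues to hold with a smaller $\kappa\le1$.

For (c), cover the support of $\chi$ by finitely many small balls in $U$, with centers $\theta^j$, on which $|\ell_x-\ell_x(\theta^j)|\le\kappa G(x)/2$. Then

$$e^{u(x)^*}\le1+\sum_je^{\ell_x(\theta^j)+\kappa G(x)/2}.$$

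With $\epsilon=\kappa/6$, the integral in (c) is at most $\mathbb E_0e^{\kappa G}+\sum_j\mathbb E_{\theta^j}e^{\kappa G}<\infty$. ∎

## Appendix F. Proof of Proposition 3

**(a)** If $h\sim\Lambda$ and $u\in\ell^1$, then $h+u$ has density

$$z\mapsto\exp\Big(-\epsilon\sum_i\big(|z_i-u_i|-|z_i|\big)\Big)$$

with respect to $\Lambda$. Indeed, the partial products are the densities of the finite-dimensional marginals, and they converge uniformly.

The density of $(\mathbf X,Z)$ with respect to $P_0^m\otimes\Lambda$ is therefore, with $u=u(\mathbf x)$,

$$e^{u(\theta)}\cdot c_\theta^{-1}e^{z(\theta)-u(\theta)-(z-u)^*}\cdot e^{-\epsilon\sum_i(|z_i-u_i|-|z_i|)}=c_\theta^{-1}e^{z(\theta)-z^*}\,w_z(\mathbf x).$$

The factor in front of $w_z$ does not depend on $\mathbf x$, which proves (a).

**(b)** When $z$ is replaced by $z'$, each of $z^*$ and $(z-u)^*$ changes by at most $\|z-z'\|_1$. The sum in the exponent changes by at most $2\|z-z'\|_1$. Thus $|\log w_z-\log w_{z'}|\le4\|z-z'\|_1$. Normalization at most doubles this bound.

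**(c)** We have $-\|u\|_1\le z^*-(z-u)^*\le u^*$. Using $\|u(\mathbf x)\|_1\le2G(\mathbf x)$ and $u(\mathbf x)^*\le\sum_ju(x_j)^*$, we obtain

$$\prod_{j=1}^me^{-4G(x_j)}\le w_z(\mathbf x)\le\prod_{j=1}^me^{u(x_j)^*+2\epsilon G(x_j)}.$$

It follows that $\int e^{\epsilon G}r_z\,dP_0^m\le C_0^m$, where

$$C_0=\frac{\int e^{u(x)^*+3\epsilon G(x)}P_0(dx)}{\int e^{-4G(x)}P_0(dx)}.$$

This constant is finite by Proposition 2(c). Jensen's inequality for $t\mapsto t^{1/m}$ completes the proof. ∎

## Appendix G. Proof of Proposition 4

We sample $Q_\theta$ by rejection from $\Lambda$. The acceptance probability depends on the unknown $\theta$, so the acceptance coin must be built from the rewards.

**Step 1: expressing $\theta$ through finitely many probabilities.** For a measurable set $E$, the map $\theta\mapsto P_\theta(E)$ is $C^3$ on $U$, with gradient $\mathbb E_\theta[\mathbf 1_E\nabla\ell_X(\theta)]$. Differentiation under the integral is valid because, near any $\theta'$, the derivatives of $e^{\ell_x}$ up to order three are $O(G^3e^{\ell_x(\theta')+\kappa G/2})$.

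At each $\theta\in\Theta$, these gradients span $\mathbb R^d$ as $E$ varies. Otherwise, some nonzero linear combination of the scores would vanish almost surely, contrary to Assumption 2. So the probabilities of some $d$ sets form a $C^3$ diffeomorphism on a neighborhood of $\theta$. Cover $\Theta$ by finitely many such neighborhoods.

The pairs in $\Theta^2$ that lie in no common neighborhood form a compact set disjoint from the diagonal. By identifiability and continuity, finitely many further sets separate all these pairs.

We obtain sets $E_1,\dots,E_D$ for which $\psi(\theta)=(P_\theta(E_l))_{l\le D}$ is a homeomorphism from $\Theta$ onto its image. Near each point of the image, its inverse is the restriction of a $C^3$ map on an open subset of $\mathbb R^D$. A partition of unity gives a compactly supported $C^3$ map $\Psi:\mathbb R^D\to\mathbb R^d$ with

$$\Psi(\psi(\theta))=\theta\qquad\text{for all }\theta\in\Theta.$$

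From $D$ fresh rewards, the follower can form the binary vector $(\mathbf 1\{X_l\in E_l\})_{l\le D}$, which has mean $\psi(\theta)$.

**Step 2: a Bernoulli factory.** We prove the following claim.

*Let $f:[0,1]^D\to[\delta,1-\delta]$ be $C^3$, with partial derivatives up to order three bounded by $L$. From i.i.d. binary vectors with unknown mean $y$, one can generate a $\mathrm{Bernoulli}(f(y))$ bit using $O(1/\delta)$ vectors in expectation.*

Implied constants in this step depend only on $D$ and $L$. Given $N\ge2$ vectors with average $\bar\xi$, and $k\le N$, let $\hat F_k$ be the average over all $k$-subsets of $f(\text{subset mean})$. Its expectation $F_k$ does not depend on $N$, and $F_k\to f(y)$ as $k\to\infty$.

Given the vectors, the mean of a uniform $k$-subset has expectation $\bar\xi$ and covariance $(1/k-1/N)\hat\Sigma$, where $\hat\Sigma$ is the sample covariance with denominator $N-1$. Its third absolute central moment is $O(k^{-3/2})$, by Proposition 7(b). Taylor's theorem gives, for every realization,

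$$\hat F_k=f(\bar\xi)+\Big(\frac1k-\frac1N\Big)\gamma+O(k^{-3/2}),\qquad\gamma=\tfrac12\operatorname{tr}\big(\nabla^2f(\bar\xi)\hat\Sigma\big)=O(1). \tag{5}$$

Fix an integer $k_0$. Draw $I\ge0$ with probabilities $\omega_I=(1-2^{-3/2})2^{-3I/2}$, set $k=2^Ik_0$, and read $N=4k$ vectors. Define

$$\hat f=2\hat F_{2k_0}-\hat F_{k_0}+\frac{2\hat F_{4k}-3\hat F_{2k}+\hat F_k}{\omega_I}.$$

In the numerator, the terms of (5) involving $f(\bar\xi)$ and $\gamma$ cancel. The fraction is therefore $O(k_0^{-3/2})$, and $\hat f=f(\bar\xi)+O(1/k_0)$ for every realization. A suitable $k_0=O(1/\delta)$ ensures $\hat f\in[0,1]$.

The numerator has expectation $(2F_{4k}-F_{2k})-(2F_{2k}-F_k)$. Averaging over $I$ thus telescopes, giving $\mathbb E\hat f=\lim_k(2F_{2k}-F_k)=f(y)$. Outputting a $\mathrm{Bernoulli}(\hat f)$ bit proves the claim.

**Step 3: rejection sampling at the follower.** The follower draws $h\sim\Lambda$ and sets $M=\lceil1+\|h\|\rceil$ and

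$$f_h(y)=\exp\Big(\frac{h(\Psi(y))-h^*-1}M\Big).$$

The exponent lies in $[-2,-1/M]$, so $f_h$ takes values in $[\delta,1-\delta]$ with $\delta=1/(8M)$. By Proposition 2(a), its derivatives up to order three are bounded uniformly in $h$.

The follower runs Step 2 independently $M$ times, and accepts $h$ if all $M$ bits equal one. Given $h$, this uses $O(M^2)$ vectors in expectation and accepts with probability

$$f_h(\psi(\theta))^M=e^{h(\theta)-h^*-1}.$$

Rounds are repeated until a proposal is accepted. The accepted proposal has law $Q_\theta$. Each round succeeds with probability $c_\theta/e$, which is bounded below on $\Theta$, and $\mathbb EM^2<\infty$. By Wald's identity, the expected total number of vectors is bounded on $\Theta$.

**Step 4: transfer to the leader.** The follower sends each binary vector as it is formed, using $D$ pulls. It uses one more pull to say whether Step 3 has finished. This defines $N_0$, and $\sup_\theta\mathbb E_\theta N_0<\infty$.

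Step 3 sees the rewards only through the transmitted vectors, and it reads them sequentially. Fix a finite list of vectors and a measurable set $\mathcal A$. The probability of transmitting exactly this list and accepting a proposal in $\mathcal A$ is a product of two factors:

- the probability under $P_\theta$ that the sequence of vectors begins with this list;
- the probability, over the follower's coins alone, that Step 3 stops at the end of this list with output in $\mathcal A$.

Only the first factor involves $\theta$, and it does not involve $\mathcal A$. Hence the conditional law of the accepted proposal given the transcript does not depend on $\theta$. The leader draws $H_0$ from this conditional law, so $H_0\sim Q_\theta$.

Finally, $N_0$ is a stopping time for the rewards together with the follower's coins. The later rewards are therefore i.i.d. $P_\theta$ and independent of $H_0$. ∎

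## Appendix H. Proof of Proposition 5

Divide the increment $u(\mathbf X_b)$ into $q_b$ equal parts, called *ticks*, and number the ticks consecutively across blocks. By Proposition 2(b), one tick moves coordinate $i$ by at most $mi^{-8}$.

Since $\sum_i1/(2i^2)<1$, Kraft's inequality gives a prefix-free code whose $i$-th word has length $\lceil\log_2(2i^2)\rceil$. Assign tick $t$ to coordinate $i$ if the binary expansion of $t$, read from the least significant digit and padded with zeros, starts with this word. Each tick is assigned to at most one coordinate, and coordinate $i$ is assigned at least once in any $4i^2$ consecutive ticks.

Let $i_0=\lceil\sqrt{8m/\eta}\,\rceil$, and start from the estimate zero. After each tick, *refresh* coordinates $1,\dots,i_0$ and the assigned coordinate. Refreshing coordinate $i$ means setting its estimate to the point of the grid $\eta i^{-4}\mathbb Z$ nearest to its current value.

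A refresh leaves an error of at most $\eta i^{-4}/2$. Between refreshes, a coordinate $i>i_0$ moves by at most

$$4i^2\cdot mi^{-8}\le\eta i^{-4}/2.$$

The error in every coordinate $i$ is therefore at most $\eta i^{-4}$ after every tick.

Each refresh changes a grid index by at most $m/\eta+1$, so the change fits in a fixed-length field of $O(\log m)$ bits. Encode each tick by $i_0+1$ such fields, followed by one bit saying whether it is the last tick of its block. This uses $\beta_m=O(\sqrt m\log m)$ bits per tick. ∎

## Appendix I. Existing results

**Proposition 7.**

*(a) [18] The all-time maximum of a random walk whose i.i.d. steps have negative mean and finite variance has finite expectation.*

*(b) [19] The mean of $k$ draws without replacement from a population in $[0,1]$ differs from the population mean by more than $t$ with probability at most $2e^{-2kt^2}$.*

*(c) (Lindsey's lemma; see [17].) For all $\mathcal A,\mathcal B\subset\{0,1\}^L$,*

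$$\Big|\sum_{v\in\mathcal A,\ v'\in\mathcal B}(-1)^{\langle v,v'\rangle}\Big|\le\sqrt{2^L|\mathcal A||\mathcal B|}.$$
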